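# Compatibility and the dimension limits of Bayes factors for Gaussian DAGs

Claude

*Autonomous unpublished manuscript*

**Abstract:** A DAG-Wishart prior is compatible if it gives the same marginal likelihood to Markov equivalent Gaussian Directed Acyclic Graphs (DAGs). We ask whether compatibility also matters for DAGs that are *not* equivalent, and find that it determines how many variables $p$ a Bayes factor can handle with $n$ observations. The ordering is unknown, the prior scale matrix is the identity, and the true model has bounded degree, bounded eigenvalues and a local faithfulness property. A non-compatible prior is then Bayes factor consistent if and only if $p=o(\log n)$. For the usual non-compatible priors, no edge penalty guarantees that the posterior mode lies in the true class once $p/n$ is large. A compatible prior is consistent, for arbitrary $p$, against every competitor whose in-degrees are at most $(1-\varepsilon)n^2/(2\log n)$. This bound is sharp, constant included, and tuning the degrees of freedom or the scalar scale cannot raise it.

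**MSC2020 subject classifications:** Primary 62F15; secondary 62H22, 62F12.

**Keywords and phrases:** Bayes factor consistency, DAG-Wishart prior, Markov equivalence, Occam factor.

## 1. Introduction

Bayesian structural learning compares DAGs through their marginal likelihoods. With a fixed number of variables, a superfluous edge costs a factor of order $n^{-1/2}$ (Schwarz, 1978), and the parameter prior contributes only a bounded factor. When the number of variables grows, the contribution of the prior can dominate.

For Gaussian DAGs, the standard conjugate family is the DAG-Wishart of Ben-David et al. (2015), which has one shape hyperparameter per node. Peluso and Consonni (2020) observed that common choices of the shapes give unequal marginal likelihoods to Markov equivalent DAGs. Using the method of Geiger and Heckerman (2002), they derived *compatible* shapes that remove this discrepancy. In their account compatibility settles comparisons within an equivalence class, while between classes both kinds of prior are stated to be consistent.

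High-dimensional consistency theorems for graphs mostly rely on a strong edge penalty. Cao, Khare and Ghosh (2019) treat DAG-Wishart priors with a known ordering. Zhou and Chang (2023) treat an unknown ordering, using an empirical Bayes score on DAGs of limited degree. Less is known about the Bayes factor itself. For decomposable graphs, Niu, Pati and Mallick (2021) prove its consistency for fixed $p$. Lee and Cao (2021) allow $p\gg n$, provided both graphs have $O(\sqrt{n/\log(n\vee p)})$ edges and a data-dependent scale matrix shrinks as a power of $n\vee p$. In regression, Moreno, Girón and Casella (2010) let the number of regressors grow in proportion to $n$.

We ask how large $p$ can be before a DAG-Wishart Bayes factor fails to separate *different* equivalence classes, and whether the answer depends on compatibility. We obtain three results.

- Without compatibility, the exact condition for consistency is $p=o(\log n)$.
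- The usual non-compatible priors can move the posterior mode out of the true class, even under a strong edge penalty. This corrects Proposition 3.1(i) and Corollary 3.2 of Peluso and Consonni (2020).
- With compatibility, the limit rises to $n^2/(2\log n)$, and it concerns only the largest in-degree of the competitor. The result uses no edge penalty and no bound on $p$ or on the number of edges.

It is known qualitatively that marginal likelihoods need not keep decreasing as a model grows (Rasmussen and Ghahramani, 2001; Hodgkinson et al., 2023). The third result locates the point at which this destroys consistency for DAGs.

Section 2 fixes the setting and Section 3 states the main theorems. Section 4 evaluates two Bayes factors near their thresholds, and Section 5 discusses limitations. Proofs are collected in the Appendix.

## 2. Shape rules and consistency in growing dimension

A DAG $\mathcal D$ on $V=\{1,\dots,p\}$ has parent sets $pa_i(\mathcal D)$, in-degrees $v_i(\mathcal D)$ and $|\mathcal D|$ edges. A path $j-k-i$ with $j,i$ non-adjacent is an *unshielded triple*, and it is an *immorality* if $j\to k\leftarrow i$. Two DAGs are Markov equivalent if and only if they have the same skeleton and immoralities (Verma and Pearl, 1991). We write $[\mathcal D]$ for the class of $\mathcal D$.

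Any two equivalent DAGs are linked by successive reversals of *covered* edges, meaning edges $j\to i$ with $pa_i=pa_j\cup\{j\}$ (Chickering, 1995, Theorem 2). Consequently, for every set function $h$,

$$\sum_{i\in V}\{h(pa_i(\mathcal D)\cup i)-h(pa_i(\mathcal D))\}\quad\text{is constant on each class.}\tag{1}$$

The $n\times p$ data matrix $Y$ has independent $N_p(0,\Sigma)$ rows. Its columns are $y_i$, and $Y_S$ collects the columns in $S$. For a positive definite matrix $A$, we write $A_S$ for a principal submatrix and $A_{i|S}=|A_{S\cup i}|/|A_S|$ for a Schur complement. Partial correlations under $\Sigma$ are denoted by $\rho_{ij|S}$.

We consider DAG-Wishart priors with scale matrix $U=I$, in which node $i$ has shape hyperparameter $g(v_i(\mathcal D))$. The *shape rule* $g$ is a fixed function with $g(v)>v+2$. Put

$$\delta_v=g(v)-2v-2,\qquad \nu=\nu_v=v+\delta_v>0 .$$

The parameters of different nodes are independent a priori. A node with $v$ parents has conditional variance $D$ with $1/D\sim\chi^2_\nu$, and given $D$ its regression coefficients are $N_v(0,DI)$. Rescaling the variables extends our theorems to every diagonal $U$ with entries bounded away from $0$ and $\infty$.

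The marginal likelihood is $m(Y|\mathcal D)=\prod_i m(y_i|Y_{pa_i(\mathcal D)})$. Let $T=I+Y^\top Y$ and $\hat\Sigma=T/n$. For $|S|=v$ let $M=I_n+Y_SY_S^\top$, and let $\phi(\cdot\,;A)$ be the $N_n(0,A)$ density. Then

$$m(y_i|Y_S)=\mathbb E_D\,\phi(y_i;DM)=\pi^{-n/2}\,\frac{\Gamma(\frac{n+\nu}2)}{\Gamma(\frac\nu2)}\,|T_S|^{-1/2}\,T_{i|S}^{-(n+\nu)/2}.\tag{2}$$

For any real $t$, this can be written as

$$\log m(y_i|Y_S)=h_t(S\cup i)-h_t(S)-\tfrac12(\delta_v-t)\log\hat\Sigma_{i|S},\tag{3}$$

where $h_t(A)$ equals $-\frac12(n+|A|+t-1)\log|\hat\Sigma_A|$ plus a function of $|A|$. By (1), the Bayes factor $BF_{\mathcal D',\mathcal D}=m(Y|\mathcal D')/m(Y|\mathcal D)$ between equivalent DAGs satisfies

$$\log BF_{\mathcal D',\mathcal D}=\Delta_t(\mathcal D')-\Delta_t(\mathcal D),\qquad \Delta_t(\mathcal D)=-\tfrac12\sum_i(\delta_{v_i(\mathcal D)}-t)\log\hat\Sigma_{i|pa_i(\mathcal D)} .\tag{4}$$

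In particular, suppose that $\mathcal D'$ reverses a covered edge $x\to x'$, where $x'$ has $r$ parents and $F=pa_{x'}(\mathcal D)\cup x'$. Taking $t=\delta_{r-1}$ gives

$$\log BF_{\mathcal D',\mathcal D}=-\frac{\delta_r-\delta_{r-1}}2\,\log\frac{\hat\Sigma_{x|F\setminus x}}{\hat\Sigma_{x'|F\setminus x'}} .\tag{5}$$

A rule is *compatible* if equivalent DAGs always have Bayes factor one. By (5), this happens exactly when $\delta_v$ is a constant $\delta>0$. These are the rules of Peluso and Consonni (2020). Ben-David et al. (2015) use affine rules with slopes other than 2, and Cao, Khare and Ghosh (2019) use $g(v)=v+10$.

Let $p=p_n\ge2$. A sequence of true models $(\mathcal D_0,\Sigma)$, indexed by $n$, is *regular* if the following hold for some constants $d,\kappa$ and some $\lambda=\lambda_n\in(0,1)$ with $n\lambda^2/\log n\to\infty$.

**(A1)** $\Sigma$ is Markov with respect to $\mathcal D_0$, its eigenvalues lie in $[1/\kappa,\kappa]$, and every node has at most $d$ neighbours in $\mathcal D_0$.

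**(A2)** For $S\subseteq V\setminus\{i,j\}$ with $|S|\le d$, we have $|\rho_{ij|S}|\ge\lambda$ in each of these situations in $\mathcal D_0$:

- $i$ and $j$ are adjacent;
- $j\to k\leftarrow i$ is an immorality and $k\in S$;
- $j-k-i$ is an unshielded triple that is not an immorality, and $k\notin S$.

Condition (A2) involves only nodes at distance one or two. It follows from the restricted strong faithfulness of Uhler et al. (2013).

We call a prior *Bayes factor consistent in dimension $p_n$* if $BF_{\mathcal D,\mathcal D_0}\to0$ in probability for every regular sequence and every non-random sequence of competitors $\mathcal D\notin[\mathcal D_0]$. This is the usual pairwise notion, with both graphs allowed to change with $n$.

## 3. Dimension limits for model selection

### 3.1. A motivating example

We first describe the two mechanisms informally. Take $g(v)=v+10$, and let $\mathcal D_0$ consist of two isolated nodes and $k$ disjoint edges $A_l\to B_l$, with standard deviations $\sigma_A>\sigma_B$. By (5), reversing one edge multiplies the marginal likelihood by about $\sigma_A/\sigma_B$. This is the two-node calculation of Peluso and Consonni (2020).

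Now reverse all $k$ edges and also join the isolated nodes. The new DAG lies outside $[\mathcal D_0]$, and its Bayes factor is of order $(\sigma_A/\sigma_B)^kn^{-1/2}$. Thus a multiple of $\log n$ reversals pays for a false edge.

A compatible rule removes this effect, but it makes $\nu=v+\delta$ grow with the number of parents. Suppose that $\Sigma=I$ and that a node is given $v\gg n$ parents. In (2) we then have $D\approx1/v$ and $M\approx vI$, so the node is scored almost as if its true variance were known. A node without parents pays $\frac12\log n$ to learn that variance. The node with $v$ parents pays instead for the fluctuations of $M$, which cost about $n^2/(4v)$. The two costs are equal at

$$v=N_n:=\frac{n^2}{2\log n}.$$

### 3.2. Non-compatible priors

The first mechanism gives the exact limit for every non-compatible rule.

**Theorem 3.1.** *A non-compatible shape rule is Bayes factor consistent in dimension $p_n$ if and only if $p_n/\log n\to0$.*

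*Proof.* See the Appendix. □

In the example above, the false DAG beats $\mathcal D_0$ but loses to another member of $[\mathcal D_0]$, so the estimated class could still be right. However, one false edge can remove an immorality and thereby free a long chain of edges whose directions were forced. Reversing that chain can beat every member of the true class.

To state this, let $\pi(\mathcal D)\propto\omega_n^{|\mathcal D|}$ with $0<\omega_n\le1$. An edge inclusion probability $q_n$ corresponds to $\omega_n=q_n/(1-q_n)$.

**Theorem 3.2.** *Suppose that $\delta_v$ is not constant on $v\ge1$, as is the case for every affine rule with slope other than 2. There is a constant $C$, depending only on the rule, with the following property. If*

$$p_n\ge C\min\{n,\ \log(n/\omega_n)\},$$

*then for some regular sequence, with $\lambda$ not depending on $n$,*

$$\frac{\max_{\mathcal D\notin[\mathcal D_0]}\pi(\mathcal D|Y)}{\max_{\mathcal D\in[\mathcal D_0]}\pi(\mathcal D|Y)}\ \xrightarrow{P}\ \infty .$$

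*Proof.* See the Appendix. □

When $p_n\ge Cn$, the conclusion holds for every choice of $\omega_n$.

Now take $g(v)=v+10$ and $p_n=n$, with the penalty $q_n=e^{-n\eta_n}$ of Cao, Khare and Ghosh (2019), in which $\eta_n\to0$. The theorem applies. The model built in its proof has bounded degree, bounded eigenvalues and edge coefficients bounded away from zero, so it meets their Assumptions 1–5. Yet the posterior mode lies outside $[\mathcal D_0]$ with probability tending to one.

Proposition 3.1(i) and Corollary 3.2 of Peluso and Consonni (2020) therefore fail for this rule. They rest on Theorem 4.1 of Cao, Khare and Ghosh (2019), which compares only DAGs sharing one ordering and is unaffected by our example.

### 3.3. Compatible priors

Under a compatible rule, the second mechanism of Section 3.1 is the first to cause a failure.

**Theorem 3.3.** *Let the shape rule be compatible.*

*i) Fix $\varepsilon\in(0,1)$ and let $p_n$ be arbitrary. For every regular sequence, and every non-random sequence $\mathcal D\notin[\mathcal D_0]$ with $\max_iv_i(\mathcal D)\le(1-\varepsilon)N_n$,*

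$$P\big(BF_{\mathcal D,\mathcal D_0}\le n^{-\varepsilon/8}\big)\to1 .$$

*ii) If $\limsup p_n/N_n>1$, the prior is not Bayes factor consistent in dimension $p_n$. This remains true if $U=uI$ and both $u>0$ and $\delta>0$ are arbitrary non-random functions of $n$.*

*Proof.* See the Appendix. □

In part i) the competitor may have any ordering, may omit true edges, and may have nodes with far more parents than observations. Each node contributes an error of order one to the Schwarz approximation, so a direct bound loses a term of order $p_n$. Compatibility makes these errors cancel exactly, except near nodes where the two graphs disagree.

**Corollary 3.4.** *If $\limsup p_n/\log n>0$ and $\limsup p_n/N_n<1$, a shape rule is Bayes factor consistent in dimension $p_n$ if and only if it is compatible. If $\limsup p_n/N_n>1$, no shape rule is consistent.*

## 4. Two Bayes factors near their thresholds

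For independent variables the transition can be described in more detail. A *$v$-star* is a DAG in which one node has $v$ parents and there are no other edges.

**Proposition 4.1.** *Let the rule be compatible, let $\Sigma=I$, and let $\mathcal D_0$ be empty.*

*i) If $\mathcal D$ is a $v$-star and $v/N_n$ is bounded away from $0$ and $\infty$, then*

$$\log BF_{\mathcal D,\mathcal D_0}=\frac12\log n-\frac{n^2}{4v}+\sqrt{\frac{n^2}{2v}}\;\zeta_n,\qquad\zeta_n\xrightarrow{d}N(0,1).$$

*ii) If $\mathcal D$ is complete and $p_n/n^2\to\tau\in(0,\infty)$, then*

$$\frac{\log BF_{\mathcal D,\mathcal D_0}}{n^2\log n}\ \xrightarrow{P}\ \frac{2\tau-3}4 .$$

*Proof.* See the Appendix. □

By part i), if $v=\lfloor N_n(1+t/\sqrt{\log n})\rfloor$, the probability that the star is preferred tends to $\Phi(t/2)$, where $\Phi$ is the standard normal distribution function. By part ii), the saturated model beats the true independence model when $\tau>3/2$.

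These statements are asymptotic, but the dimensions involved are common in applications. The threshold $N_n$ is about 320 for $n=50$ and about 1090 for $n=100$.

## 5. Discussion

Compatibility was introduced so that observationally indistinguishable DAGs would receive equal scores. Between dimensions $\log n$ and $n^2/(2\log n)$, it is also exactly what a shape rule needs in order to rank distinguishable DAGs correctly. In higher dimensions, a compatible rule remains consistent under a very mild cap on the in-degree.

Theorem 3.3(i) concerns one competitor at a time. A search over all DAGs also faces multiplicity, which is the task of the prior on graphs. We have kept the true degree bounded and the scale matrix diagonal and non-random, and we have not classified the boundary case $\limsup p_n/N_n=1$. It remains open whether a non-diagonal or data-dependent scale matrix can preserve compatibility and raise the threshold.

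## Appendix

We work with a regular sequence and with $n$ large. Positive constants $c,C$ depend only on $d$, $\kappa$ and the rule. "With high probability" (w.h.p.) means with probability tending to one, at a rate that does not depend on the node or parent set considered.

Let $f$ denote densities under $\Sigma$. For $i\notin S$ and $v=|S|$, define

$$R(i,S)=\log\frac{m(y_i|Y_S)}{f(y_i|Y_S)},\qquad e(i,S)=R(i,S)+\frac{v+1}2\log n .$$

Write $y_i=Y_S\beta+\sigma z$, where $\sigma^2=\Sigma_{i|S}$ and $z\sim N_n(0,I)$ is independent of $Y_S$. By (A1), $\sigma^2\in[1/\kappa,\kappa]$ and $\|\beta\|\le\kappa$.

If $\mathbb Ee^X=1$, then $\mathbb EX_+\le1$ and $\mathbb EX_+^2\le2$. This applies to $R(i,S)$ and to the other log-likelihood ratios below.

### A.1. The score of one node

**Lemma A.1.** *For any shape rule:*

*(a) $\mathbb E|e(i,S)|\le C$ if $v\le d+1$;*

*(b) $\mathbb E\,(R(i,S)+\frac v2\log n)_+\le Cv$ if $1\le v\le n/2$;*

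*(c) $\max|\hat\Sigma_{i|S}/\Sigma_{i|S}-1|\xrightarrow{P}0$, where the maximum runs over any $O(n)$ given pairs $(i,S)$ with $v\le d+1$.*

*Proof.* Put $Q=y_i^\top M^{-1}y_i=\min_w\{\|y_i-Y_Sw\|^2+\|w\|^2\}$, so that $T_{i|S}=1+Q$. Let $\xi\sim\chi^2_{n-v}$ be the squared length of the component of $z$ orthogonal to the columns of $Y_S$. Let $x=\hat\Sigma_{i|S}/\sigma^2$. Dropping $\|w\|^2$ bounds $Q$ below and taking $w=\beta$ bounds it above, so

$$\xi\le Q/\sigma^2\le nx\le\|z\|^2+C.\tag{6}$$

For $v\le d+1$ this gives $\mathbb E(x-1)^4\le C/n^2$ and $\mathbb Ex^{-2}\le C$. A union bound proves (c).

Stirling's formula in (2) gives

$$e(i,S)=\tfrac12(\|z\|^2-nx)+\tfrac n2(x-1-\log x)-\tfrac\nu2\log x-\tfrac12\log|\hat\Sigma_S|+O(1).$$

The first term is bounded in $L^1$ by (6). The next two are bounded in $L^1$ because $0\le x-1-\log x\le(x-1)^2/x$ and $|\log x|\le x+1/x$. The determinant is a product of $v$ Schur complements, each handled like $x$. This proves (a).

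For (b), bound the average over $D$ in (2) by the maximum, which is $|T_S|^{-1/2}(2\pi eQ/n)^{-n/2}$. By (6),

$$R(i,S)+\tfrac v2\log n\le-\tfrac12\log|\hat\Sigma_S|+\big\{\tfrac12(\|z\|^2-n)-\tfrac n2\log(\xi/n)\big\}.$$

The expression in braces is non-negative, since $\|z\|^2\ge\xi$. By Jensen's inequality its mean is at most $\frac n2\log\frac n{n-v-2}\le Cv$. By (6), each of the $v$ Schur complements in $|\hat\Sigma_S|$ has a reciprocal with bounded mean. Hence $\mathbb E(-\log|\hat\Sigma_S|)_+\le Cv$. □

**Lemma A.2.** *Let $v\ge n/2$ and $\tau_k=\operatorname{tr}(\Sigma_S^k)$. Then $\|M-\tau_1I\|\le C\sqrt{nv}$ w.h.p., and uniformly in $S$,*

$$\sum_{k\ne l}M_{kl}^2=n^2\tau_2\{1+O_P(n^{-1/2})\}.$$

*Proof.* For a unit vector $w$, the variable $\|Y_S^\top w\|^2$ has mean $\tau_1$ and is a sum of $v$ independent $\chi_1^2$ variables with weights at most $\kappa$. Bernstein's inequality and a $1/4$-net of the sphere with at most $9^n$ points give the first claim.

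For $k\neq l$ we have $\mathbb EM_{kl}^2=\tau_2$ and $\mathbb EM_{kl}^4\le9\tau_2^2$. Entries with disjoint index pairs are independent, so the sum has variance $O(n^3\tau_2^2)$. □

**Lemma A.3.** *Let the rule be compatible, fix $\eta\in(0,1)$, and put $\theta=\Sigma_{ii}/\Sigma_{i|S}-1$. Then w.h.p.:*

*(a) $R(i,S)\le-c\sqrt n$ if $n/2\le v\le n^{3/2}$;*

*(b) $R(i,S)\le-(1-\eta)\,n^2/(4v)$ if $n^{3/2}\le v\le N_n$;*

*(c) $R(i,S)\le-cn\min(\theta,1)+C\log n$ if $n^{3/2}\le v\le N_n$.*

*Proof.* We bound a fractional moment of $e^R$ by summing powers of prior masses, as in Walker (2004). For $k\in\mathbb Z$ let $D_k=e^{k/n}/\nu$, and let $\pi_k$ be the prior probability that $D\in(D_{k-1},D_k]$. On this interval $\phi(y;DM)\le e^{1/2}\phi(y;D_kM)$. Chernoff's bound gives

$$P(|\log(\nu D)|\ge t)\le2e^{-\nu\min(t^2,t)/6}\le Ce^{-\sqrt\nu\,t/6}.$$

Therefore $\sum_k\pi_k^s\le C_s(1+n/\sqrt v)$ for each fixed $s\in(0,1)$.

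Let $\mu_j$ be the eigenvalues of $M$, and let $\alpha_j$ be the coordinates of $Y_S\beta/\sigma$ in a corresponding orthonormal eigenbasis. Gaussian integration gives $\int\phi(y;DM)^sf(y|Y_S)^{1-s}dy=e^{-F(\sigma^2/D)}$, where

$$F(t)=\frac12\sum_{j=1}^n\psi_s\Big(\log\frac{\mu_j}t\Big)+\frac{s(1-s)}2\sum_{j=1}^n\frac{\alpha_j^2}{s+(1-s)\mu_j/t}$$

and $\psi_s(x)=\log\{se^{(s-1)x}+(1-s)e^{sx}\}$. The function $\psi_s$ is strictly convex, with $\psi_s(0)=\psi_s'(0)=0$ and $\psi_s''(0)=s(1-s)$.

Since $x\mapsto x^s$ is subadditive, $\mathbb E(e^{sR}\mid Y_S)\le C_s(1+n/\sqrt v)\,e^{-\inf F}$. By Markov's inequality, with probability at least $1-1/\log n$,

$$sR(i,S)\le-\inf_tF(t)+\log\{C_s(1+n/\sqrt v)\log n\}.\tag{7}$$

For $v\le N_n$, the last term is both $O(\log n)$ and $o(n^2/v)$.

The first sum in $F$ is minimized at some $t\in[\mu_{\min},\mu_{\max}]$. For such $t$,

$$\Big|\log\frac{\mu_j}t\Big|\ge\frac{|\mu_j-t|}{\mu_{\max}},\qquad\sum_j(\mu_j-t)^2=\|M-tI\|_F^2\ge\sum_{k\ne l}M_{kl}^2 .\tag{8}$$

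For (a), take $s=1/2$. We have $\psi_s(x)\ge c\min(x^2,1)$, and $\mu_{\max}\le Cv$ w.h.p. Lemma A.2 and (8) give $\inf F\ge cn^2/v\ge c\sqrt n$, and (7) applies.

For (b), Lemma A.2 shows that $\max_j|\mu_j/\tau_1-1|\to0$ in probability. Expanding $\psi_s$ at zero and using (8),

$$\inf F\ge(1-o_P(1))\,\frac{s(1-s)}4\,\frac{n^2\tau_2}{\tau_1^2}.$$

Since $\tau_2/\tau_1^2\ge1/v$, the claim follows from (7) with $s=\eta/2$.

For (c), take $s=1/2$ and note that $\mu_{\max}\le2\mu_{\min}$ w.h.p. If $\mu_{\max}/t\ge4$, every $\mu_j/t$ is at least 2, so the first sum in $F$ is at least $cn$. Otherwise the second sum is at least $c\sum_j\alpha_j^2$. Finally, $\sum_j\alpha_j^2$ is distributed as $\theta\chi^2_n$. □

### A.2. Consistency

Fix a competitor $\mathcal D$ and an order $\prec$ in which parents precede children in $\mathcal D$. Write $S_i=pa_i(\mathcal D)$, $v_i=|S_i|$ and $S_i^0=pa_i(\mathcal D_0)$. Let $K_i$ be the set of $\mathcal D_0$-neighbours of $i$ that precede $i$, and put $k_i=|K_i|$. Then $k_i\le d$ and $\sum_ik_i=|\mathcal D_0|$.

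A *witness* for $i$ is a node $j\prec i$ with $j\notin S_i$ and $|\rho_{ij|S_i}|\ge\lambda/2$. Let $W$ be the set of nodes that have no witness and satisfy $S_i=K_i$, and let $B=V\setminus W$. None of these objects is random.

The next lemma is a local form of the fact that restricted faithfulness makes the true class the unique sparsest one (Raskutti and Uhler, 2018).

**Lemma A.4.** *If $i\in B$ has no witness, then $v_i>k_i$. Moreover, the subgraphs of $\mathcal D$ and $\mathcal D_0$ induced on $W$ are Markov equivalent. In particular, $B\ne\emptyset$ if $\mathcal D\notin[\mathcal D_0]$.*

*Proof.* The first claim is clear if $v_i>d$. If $v_i\le d$, then by (A2) every element of $K_i\setminus S_i$ would be a witness. Thus $K_i\subseteq S_i$, and the inclusion is strict because $i\in B$.

The induced subgraphs have the same skeleton, since $S_i=K_i$ on $W$. Consider an unshielded triple $j-k-i$ in $W$ with $j\prec i$. It is an immorality of $\mathcal D$ exactly when $k\notin S_i$. If its status in $\mathcal D_0$ were different, (A2) with $S=S_i$ would make $j$ a witness for $i$. □

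For each node $i$ that has a witness, choose one, say $j$, and set $S_i^+=S_i\cup j$. For the other nodes set $S_i^+=S_i$. Define

$$G_i=\log\frac{f(y_i|Y_{S_i})}{f(y_i|Y_{S_i^+})},\qquad\Lambda=\log\frac{\prod_if(y_i|Y_{S_i^+})}{f(Y)} .$$

The sets $S_i^+$ are the parent sets of a DAG, so $\mathbb Ee^\Lambda=1$. Since $f$ factorizes over $\mathcal D_0$ and $\sum_ik_i=|\mathcal D_0|$, we have the identity

$$\log BF_{\mathcal D,\mathcal D_0}=\Lambda+\Xi+\sum_{i\in B}Z_i,\tag{9}$$

where

$$Z_i=R(i,S_i)+G_i+\frac{k_i+1}2\log n,\qquad\Xi=\sum_{i\in W}e(i,S_i)-\sum_{i\in V}e(i,S_i^0).$$

**Lemma A.5.** *For any rule, $\mathbb E|\Xi|\le Cp$. For a compatible rule, $\mathbb E|\Xi|\le C|B|$.*

*Proof.* The first bound follows from Lemma A.1(a). For a compatible rule, (3) with $t=\delta$ shows that $e(i,S)=h(S\cup i)-h(S)$, where

$$h(A)=h_\delta(A)-\log f(Y_A)+\tfrac14|A|(|A|+1)\log n .$$

By (1) and Lemma A.4,

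$$\sum_{i\in W}e(i,S_i\cap W)-\sum_{i\in W}e(i,S_i^0\cap W)=0 .$$

Subtract this from $\Xi$. If $i\in W$ has no $\mathcal D_0$-neighbour in $B$, then $S_i,S_i^0\subseteq W$ and its terms cancel. At most $(4d+1)|B|$ terms remain, and Lemma A.1(a) applies to each. □

**Lemma A.6.** *Fix $\varepsilon\in(0,1)$. Suppose that $v_i\le n/2$, or that the rule is compatible and $v_i\le(1-\varepsilon)N_n$. Then, uniformly over such $i\in B$,*

$$\mathbb E\,(Z_i+\tfrac\varepsilon4\log n)_+=o(\log n).$$

*Proof.* Since $\mathbb Ee^{R(i,S_i)}=\mathbb Ee^{G_i}=1$, the positive part has $L^2$ norm $O(\log n)$. By the Cauchy–Schwarz inequality, it suffices to show that $Z_i\le-\frac\varepsilon4\log n$ w.h.p.

Suppose first that $i$ has a chosen witness $j$, and put $\rho=\rho_{ij|S_i}$. The Hellinger affinity of two bivariate normal laws gives

$$\mathbb Ee^{G_i/2}=\{(1-\rho^2)^{1/4}(1-\rho^2/4)^{-1/2}\}^n\le e^{-n\rho^2/8}\le e^{-n\lambda^2/32}.$$

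Hence w.h.p. $G_i\le-n\lambda^2/32$ and $R(i,S_i)\le\log n$. This suffices, because $n\lambda^2/\log n\to\infty$.

If $i$ has no witness, then $v_i>k_i$ by Lemma A.4. There are five cases.

1. If $v_i\le d+1$, Lemma A.1(a) gives $Z_i\le-\frac12\log n+O_P(1)$.

2. If $d+2\le v_i\le n/2$, then $v_i-d-1\ge v_i/(d+2)$. Lemma A.1(b) and Markov's inequality give $Z_i\le-\frac14(v_i-d-1)\log n$ w.h.p.

3. If $n/2<v_i\le n^{3/2}$, Lemma A.3(a) applies.

4. If $v_i>n^{3/2}$ and $k_i=0$, Lemma A.3(b) with $\eta=\varepsilon/2$ gives w.h.p.
$$Z_i\le\Big(1-\frac{1-\varepsilon/2}{1-\varepsilon}\Big)\frac{\log n}2\le-\frac\varepsilon4\log n .$$

5. If $v_i>n^{3/2}$ and $k_i\ge1$, take $j\in K_i$. Either $j\in S_i$ or $|\rho_{ij|S_i}|<\lambda/2$. Together with (A2) for $S=\emptyset$, this gives
$$(1-\lambda^2/4)\,\Sigma_{i|S_i}\le\Sigma_{i|S_i\cup j}\le\Sigma_{i|j}\le(1-\lambda^2)\,\Sigma_{ii}.$$
Thus $\theta\ge3\lambda^2/4$, and Lemma A.3(c) applies. □

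*Proof of Theorem 3.3(i), and of sufficiency in Theorem 3.1.* By Lemma A.4, $|B|\ge1$. In both settings Lemma A.5 gives $\mathbb E|\Xi|=o(|B|\log n)$, and Lemma A.6 covers every $i\in B$. Hence (9) yields

$$\mathbb E\,\big(\log BF_{\mathcal D,\mathcal D_0}+\tfrac\varepsilon4|B|\log n\big)_+=o(|B|\log n).$$

By Markov's inequality, $BF_{\mathcal D,\mathcal D_0}\le n^{-\varepsilon|B|/8}$ w.h.p. □

### A.3. Failure of non-compatible priors

*Proof of necessity in Theorem 3.1.* Work along a subsequence on which $p_n\ge\varepsilon\log n$ for some $\varepsilon>0$. Choose $r\ge1$ with $\delta_r\ne\delta_{r-1}$. Let $\mathcal D_0$ consist of $k=\lfloor\varepsilon\log n/(2r+2)\rfloor$ disjoint complete DAGs on $r+1$ nodes. The remaining variables are isolated and standard normal.

Within each block, let all correlations equal $1/2$. Let all variances equal 1, except that the next-to-last node has variance $\tau$, where

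$$-\tfrac12(\delta_r-\delta_{r-1})\log\tau=(2r+2)/\varepsilon .$$

Partial correlations within a block are at least $1/(r+1)$, and there are no unshielded triples. The sequence is therefore regular.

Form $\mathcal D$ by reversing the edge between the last two nodes of every block and joining two isolated nodes. By (5) and Lemma A.1(c), the reversals add $(1+o_P(1))\log n$ to the log marginal likelihood. By Lemma A.1(a), the new edge adds $-\frac12\log n+O_P(1)$. So $BF_{\mathcal D,\mathcal D_0}\to\infty$ in probability, although $\mathcal D\notin[\mathcal D_0]$. □

*Proof of Theorem 3.2.* Let $r\ge2$ be the smallest integer with $\delta_r\ne\delta_1$.

*Step 1: a clique covariance.* Let $\Psi$ be the correlation matrix on $\{0,\dots,r\}$ with off-diagonal entries $\ell_s\ell_t$, where all $\ell_s\in(0,1)$ and $\ell_1=\dots=\ell_r$. Put $w_s=\ell_s^2/(1-\ell_s^2)$ and $w=\sum_sw_s$. By the Sherman–Morrison formula, the off-diagonal entries of $\Psi^{-1}$ are negative, and

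$$(\Psi^{-1})_{00}-(\Psi^{-1})_{11}=\frac{(w_0-w_1)(w-w_0-w_1)}{1+w}.$$

Since $r\ge2$, this difference has the sign of $\ell_0-\ell_1$. We can therefore choose $\ell_0,\ell_1$ so that

$$\gamma:=\frac{\delta_r-\delta_1}2\log\frac{(\Psi^{-1})_{00}}{(\Psi^{-1})_{11}}>0 .$$

*Step 2: the true model.* Put $L=\min\{n,\log(n/\omega_n)\}$ and $k=\lceil2L/\gamma\rceil$. Take cliques $\mathcal C_1,\dots,\mathcal C_k$, where $\mathcal C_l$ consists of $x_{l-1}$, $x_l$ and $r-1$ nodes of its own. Orient each $\mathcal C_l$ acyclically with $x_{l-1}$ first, and add two nodes $a,b$ with $a\to x_0\leftarrow b$. This uses $kr+3\le CL$ nodes. The other variables are isolated and standard normal. Call this DAG $\mathcal D_0$.

Let $X_a,X_b$ be independent standard normal, and let $X_{x_0}$ be $(X_a+X_b)/2$ plus independent $N(0,1/2)$ noise. Generate each $X_{\mathcal C_l}$ in turn from $N(0,\Psi)$, conditionally on coordinate 0 being $X_{x_{l-1}}$.

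*Step 3: regularity.* Covariances decay geometrically along the chain, and $\Omega=\Sigma^{-1}$ has a bounded number of bounded non-zero entries in each row. This gives (A1). The non-zero off-diagonal entries of $\Omega$ are those of $\Psi^{-1}$ on each clique, together with $\Omega_{ax_0}=\Omega_{bx_0}=-1$ and $\Omega_{ab}=1/2$.

The only immorality is $a\to x_0\leftarrow b$, and $\rho_{ab|S}=-1/3$ whenever $x_0\in S$. In every other case of (A2), the nodes $i,j$ are joined by a path of length at most two that avoids $S$. By symmetry we may assume that $b\notin\{i,j\}$.

If $b\notin S$, integrate out $b$, which changes the $(a,x_0)$ entry of the precision matrix to $-2/3$. Then condition on $S$. The resulting precision matrix $K$ has eigenvalues in $[1/\kappa,\kappa]$. Its off-diagonal entries are non-positive, and at most $-c$ on edges. Every term of $K^{-1}=\kappa^{-1}\sum_{m\ge0}(I-K/\kappa)^m$ is entrywise non-negative, so the terms $m=1,2$ give $\rho_{ij|S}\ge c$. Thus (A2) holds with constant $\lambda$.

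*Step 4: the true class.* Let $\mathcal D\in[\mathcal D_0]$. It contains $a\to x_0\leftarrow b$. No node of $\mathcal C_1$ is a parent of $x_0$, since that would create a new immorality. Hence $x_0\to x_1$, and by induction $x_{l-1}$ comes first in every $\mathcal C_l$. In particular, the last node $j_l$ of $\mathcal C_l$ differs from $x_{l-1}$.

*Step 5: the case $\log(n/\omega_n)\le n$.* Let $\mathcal D^+$ be $\mathcal D$ with the edge $a\to b$ added. By Lemma A.1(a), $\log BF_{\mathcal D^+,\mathcal D}=-\frac12\log n+O_P(1)$, and this quantity is the same for all $\mathcal D\in[\mathcal D_0]$.

Let $\mathcal D^*$ orient each $\mathcal C_l$ with $x_l$ first and $x_{l-1}$ last, and let it contain $x_0\to a$, $x_0\to b$ and $a\to b$. The DAGs $\mathcal D^*$ and $\mathcal D^+$ have the same skeleton and no immoralities, so they are equivalent.

Apply (4) with $t=\delta_1$. Nodes with in-degree between 1 and $r-1$ drop out, and the isolated nodes cancel. By Lemma A.1(c), uniformly over $\mathcal D\in[\mathcal D_0]$,

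$$\log BF_{\mathcal D^*,\mathcal D^+}=-\frac{\delta_r-\delta_1}2\sum_{l=1}^k\log\frac{\hat\Sigma_{x_{l-1}|\mathcal C_l\setminus x_{l-1}}}{\hat\Sigma_{j_l|\mathcal C_l\setminus j_l}}+O_P(1)=(\gamma+o_P(1))\,k .$$

The log posterior odds of $\mathcal D^*$ against every member of $[\mathcal D_0]$ are therefore at least $(2-o_P(1))L-L$. This tends to infinity, since $L\ge\log n$.

*Step 6: the case $\log(n/\omega_n)>n$.* Delete $a\to x_0$ from $\mathcal D\in[\mathcal D_0]$. By (2), the log marginal likelihood changes by $-\frac n2\log\frac32+o_P(n)$, the same amount for all $\mathcal D$. The log prior increases by at least $n-\log n$. The log posterior odds again tend to infinity. □

### A.4. Failure of compatible priors

With $U=uI$, the first expression in (2) holds with $M=uI+Y_SY_S^\top$. Bayes factors are the same as those for $U=I$ and data $Y/\sqrt u$.

**Lemma A.7.** *Let the rule be compatible and let $\Sigma=\sigma^2I$. Suppose that $\sigma^2\in[1,2]$, $u\le n$ and $\delta\le n^{5/4}$, all possibly depending on $n$, and that $v/N_n$ is bounded away from $0$ and $\infty$. Then*

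$$R(i,S)=-\frac{n^2}{4v}+\sqrt{\frac{n^2}{2v}}\;\zeta_n,\qquad\zeta_n\xrightarrow{d}N(0,1).$$

*Proof.* Put $H=M/(\nu\sigma^2)-I$ and $A=(I+H)^{-1}$. The diagonal entries of $M-\nu\sigma^2I$ are independent, with mean $O(n^{5/4})$ and variance $O(v)$. Together with Lemma A.2, this gives

$$\|H\|=O_P\big(\sqrt{n/v}\big),\qquad\|H\|_F^2=n^2/v+o_P(1),\qquad\operatorname{tr}H=o_P(\sqrt n).$$

Since $n^2/v\asymp\log n$, the same three estimates hold for $A-I$.

With $w=1/(\nu D)$ we have $R(i,S)=\log\mathbb E_we^{J(w)}$, where

$$J(w)=\tfrac n2\log w+\tfrac12\log|A|-\tfrac w2z^\top Az+\tfrac12\|z\|^2 .$$

Here $\mathbb Ew=1$ and $\mathbb E\log w\ge\log(1-2/\nu)$. Put $x=z^\top Az/n$, which is $1+O_P(n^{-1/2})$ by the estimates above. Jensen's inequality and maximization over $w$ give

$$J(1)+\tfrac n2\log(1-2/\nu)\le R(i,S)\le J(1)+\tfrac n2(x-1-\log x).$$

Thus $R(i,S)=J(1)+O_P(1)$. Let $a_j$ be the eigenvalues of $A$, and let $z_j$ be the coordinates of $z$ in an orthonormal eigenbasis. Then

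$$J(1)=-\tfrac12\sum_j(a_j-1-\log a_j)-\tfrac12\sum_j(a_j-1)(z_j^2-1).$$

The first term is $-n^2/(4v)+o_P(1)$. Given $Y_S$, the second has mean zero and variance $\frac12\|A-I\|_F^2$. It is asymptotically normal by Lyapunov's theorem, because $\|A-I\|/\|A-I\|_F\to0$ in probability. □

*Proof of Theorem 3.3(ii).* For some $\varepsilon>0$, pass to a subsequence on which $p_n>v:=\lceil(1+\varepsilon)N_n\rceil$ and one of the following three cases always holds. The true DAG is empty in each case. We use the fact that $\Gamma(x+n/2)/\Gamma(x)$ increases with $x$.

*Case $u>n$.* Take $\Sigma=I$, and let $\mathcal D$ have the single edge $1\to2$. Apply (2) with $T=I+Y^\top Y/u$. Since $T_{2|1}\le T_{22}$, we get $BF_{\mathcal D,\mathcal D_0}\ge(T_{11}T_{22})^{-1/2}\ge1/3$ w.h.p.

*Case $u\le n$, $\delta>n^{5/4}$.* Take $\Sigma=I$, and let $\mathcal D$ be a $v$-star with centre $i$. By (2),

$$\log BF_{\mathcal D,\mathcal D_0}\ge-\tfrac12\log|M/u|-\tfrac{n+v+\delta}2\log(1+y_i^\top M^{-1}y_i)+\tfrac{n+\delta}2\log(1+\|y_i\|^2/u).$$

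W.h.p. we have $\|M\|\le2v$, $y_i^\top M^{-1}y_i\le2n/v$ and $\|y_i\|^2\ge n/2$. The right side is then at least $\delta\{\frac12\log\frac32-o(1)\}-O(n\log n)$, which tends to infinity.

*Case $u\le n$, $\delta\le n^{5/4}$.* We choose the true variance by the pigeonhole argument of Rissanen (1986). The interval $[1,2]$ contains $\lfloor\sqrt n/(2\log n)\rfloor$ disjoint open intervals of radius $\log n/\sqrt n$. Under the parentless marginal density $m(y_i)$, one of them contains $\|y_i\|^2/n$ with probability at most $3\log n/\sqrt n$. Call this event $\mathcal E$, let $\sigma^2$ be the centre of the interval, and take $\Sigma=\sigma^2I$.

Then $P(\mathcal E)\to1$ and $\mathbb E(e^{R(i,\emptyset)}1_{\mathcal E})\le3\log n/\sqrt n$. Hence $R(i,\emptyset)\le-\frac12\log n+2\log\log n$ w.h.p. For the $v$-star with centre $i$ and parent set $S$, Lemma A.7 gives

$$\log BF_{\mathcal D,\mathcal D_0}=R(i,S)-R(i,\emptyset)\ge\Big\{\frac{\varepsilon}{2(1+\varepsilon)}-o_P(1)\Big\}\log n .$$

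In none of the three cases does the Bayes factor tend to zero. □

*Proof of Proposition 4.1.* Part i) follows from Lemma A.7 and from Lemma A.1(a) with $S=\emptyset$.

For part ii), multiply (2) over the nodes of the complete DAG. The determinants telescope and $|T|=|I_n+YY^\top|$, so

$$m(Y|\mathcal D)=\pi^{-np/2}\,|I_n+YY^\top|^{-(p+n+\delta-1)/2}\prod_{k=0}^{n-1}\frac{\Gamma(\frac{p+k+\delta}2)}{\Gamma(\frac{k+\delta}2)} .$$

This is the row–column symmetry of the matrix $t$ distribution (Dawid, 1981). By Stirling's formula, the logarithm of the product is

$$\frac{np}2\log\frac p{2e}+\frac{n^2}4\log\frac pn+O(n^2).$$

Write $I_n+YY^\top=p(I+H)$. As in Lemma A.2, $\|H\|=o_P(1)$ and $\|H\|_F^2=O_P(1)$. Hence $\log|I+H|=\operatorname{tr}H+O_P(1)$ and $\operatorname{tr}H=O_P(\sqrt n)$. Also $\log f(Y)=-\frac{np}2\log(2\pi e)-\frac p2\operatorname{tr}H+\frac n2$. Therefore

$$\log\frac{m(Y|\mathcal D)}{f(Y)}=-\frac{n^2}4\log(np)+O_P(n^2).$$

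By Lemma A.1(a), $\log\{m(Y|\mathcal D_0)/f(Y)\}=-\frac p2\log n+O_P(p)$. Subtracting, and using $\log(np)=3\log n+O(1)$, completes the proof. □
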